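# Borel Measurability of Vector-valued Lower Semi-continuous Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ be a separable Banach space ordered by a closed convex pointed cone. We determine the cones for which every order lower semi-continuous function from a Polish space to $Y$ is Borel. Among normal cones they are exactly the regular ones, and all cones of $Y$ qualify if and only if $Y$ is reflexive. We also prove that $Y$ contains $c_0$ if and only if it carries a normal generating cone for which some order-bounded function from $\mathbb R$ to $Y$ has closed sublevel sets without being Borel.

**Mathematics Subject Classification:** 46B40, 46B10, 28A05, 54H05, 49J45.

**Keywords and phrases:** Order lower semi-continuity, quasi lower semi-continuity, Borel function, regular cone, reflexivity.

## Introduction

A real-valued lower semi-continuous function is Borel. For functions with values in an ordered Banach space $(Y,K)$, lower semi-continuity splits into several notions. Two of them, lower semi-continuity (lsc) and quasi lower semi-continuity (q-lsc), go back to [4, 12]. A third one, order lower semi-continuity (o-lsc), was introduced by C. Finet, L. Quarta and C. Troestler [5]. They proved a Deville-Godefroy-Zizler principle for bounded below o-lsc functions, and showed that q-lsc implies o-lsc under their Monotone Bounds Property (MBP). We ask how irregular these functions can be. *Is an o-lsc function, or a q-lsc function, necessarily Borel?*

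Throughout, the domain is a Polish space and $Y$ is separable. For lsc functions the answer is easily seen to be yes. For the other two notions it depends on the order and on the geometry of $Y$.

We have not found this question in the literature. The classical way to show that a minimum depends measurably on a parameter is to use compactness, through the theorems of Novikov and Arsenin-Kunugui (see [8]). Our positive result relies on the convergence of monotone sequences instead. Our counterexamples use the leftmost branch of a tree, as in the Jankov-von Neumann theorem. A characterization of reflexivity by a Borel condition, concerning norm attaining functionals, is due to R. Kaufman [7]. The descriptive complexity of order convergence in Banach lattices has been studied by A. Avilés, C. Rosendal, M. Taylor and P. Tradacete [3].

Section 1 collects the definitions and the tools from descriptive set theory.

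In section 2, we show that o-lsc functions are always universally measurable (Proposition 3). We then introduce the Monotone Cauchy Property and prove that it holds if and only if all o-lsc functions are Borel (Theorem 6). For a Banach lattice, the condition is order continuity of the norm (Corollary 7). Thus o-lsc functions with values in $\mathrm L^1[0,1]$ are Borel, while some order-bounded o-lsc function with values in $\mathcal C[0,1]$ is not. The condition holds for every cone of $Y$ exactly when $Y$ is reflexive (Corollary 8).

Section 3 deals with q-lsc functions. Without MBP they need not be Lebesgue measurable (Proposition 10). They are Borel of bounded class if and only if $K$ has non-empty interior (Theorem 11).

In section 4, we prove that normality and MBP together force all q-lsc functions to be Borel exactly when $Y$ does not contain $c_0$ (Theorem 14). A summary ends the paper.

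## 1 Preliminaries and notation

In what follows, $X$ is a Polish space with a compatible metric $\rho$, and $Y\neq\{0\}$ is a separable real Banach space with a countable dense subset $D$. The word *cone* means closed convex pointed cone, and $Y$ is ordered by a cone $K$. We write $\mathbb N=\{0,1,2,\dots\}$.

The cone is *generating* if $K-K=Y$. It is *normal* if, for some $\lambda$, the inequalities $0\leqslant y\leqslant z$ imply $\|y\|\leqslant\lambda\|z\|$. It is *regular* if every non-decreasing sequence which is bounded above converges (see [2, 6]). Put
$$\nu(y):=\inf\{\|z\|: y\leqslant z\},\qquad \|y\|_K:=\max\{\nu(y),\nu(-y)\}.$$
The function $\nu$ is the distance to $-K$. It is sublinear and non-decreasing, and it vanishes exactly on $-K$. Hence $\|\cdot\|_K$ is a norm, $\|\cdot\|_K\leqslant\|\cdot\|$, and $|\nu(y)-\nu(z)|\leqslant\|y-z\|_K$. If $K$ is normal, the two norms are equivalent.

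We write $y_n+\mathrm o(1)\searrow$ if $(y_n+\varepsilon_n)$ is non-increasing for some sequence $\varepsilon_n\to0$. A function $f:X\to Y$ is

- *lsc* if $x_n\to x$ implies $\nu(f(x)-f(x_n))\to0$;
- *o-lsc* if this implication holds for the sequences such that $f(x_n)+\mathrm o(1)\searrow$;
- *q-lsc* if $\{f\leqslant b\}$ is closed for every $b\in Y$.

The pair $(Y,K)$ has *MBP* if every null sequence has a subsequence dominated termwise by a non-increasing null sequence. We use three facts from [5], whose proofs apply to any metric domain.

- In the definition of o-lsc, it is enough to obtain the conclusion along a subsequence [5, Lemma 4].
- Under MBP, q-lsc functions are o-lsc [5, Proposition 7].
- If $f$ is o-lsc, $x_n\to x$ and $f(x_n)\to y$, then $f(x)\leqslant y$ [5, Lemma 11].

**Lemma 1.** *Let $(y_n)\subset Y$.*

*(i) If $\sum\nu(y_{n+1}-y_n)<\infty$, then $y_n+\mathrm o(1)\searrow$.*

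*(ii) If $y_n+\mathrm o(1)\searrow$, then $\sup_{m>n}\nu(y_m-y_n)\to0$.*

PROOF. For (i), choose $z_n\geqslant y_{n+1}-y_n$ with $\sum\|z_n\|<\infty$ and take $\varepsilon_n=\sum_{m\geqslant n}z_m$. For (ii), note that $y_m-y_n\leqslant\varepsilon_n-\varepsilon_m$ when $m>n$. □

If $K$ is generating, the Krein-Šmulian theorem [2] gives a constant $M$ such that
$$\text{for every }y\in Y\text{ there is }k\in K\text{ with }y\leqslant k\text{ and }\|k\|\leqslant M\|y\|.\tag{1}$$
The next lemma is a standard consequence.

**Lemma 2.** *$(Y,K)$ has MBP if and only if $K$ is generating.*

PROOF. A non-increasing null sequence lies in $K$. So MBP, applied to $(y/n)$, shows that every $y$ is dominated by an element of $K$. Conversely, pass to a subsequence with $\sum\|y_n\|<\infty$, choose $k_n\geqslant y_n$ by (1), and dominate $y_n$ by $\sum_{m\geqslant n}k_m$. □

Let $S$ be the set of finite sequences of elements of $\mathbb N$. For $s\in S$, let $N_s\subset\mathbb N^{\mathbb N}$ be the set of its infinite extensions. A *tree* is a subset $T$ of $S$ closed under initial segments, and $[T]$ is the set of its infinite branches. The tree is *ill-founded* if $[T]\neq\varnothing$. In that case $[T]$ has a least element $\alpha_T$ for the lexicographic order. The set $\mathrm{Tr}$ of all trees is closed in $\{0,1\}^S$, and we identify it with a compact subset of $\mathbb R$.

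The following results can be found in [8].

**(D1)** Coanalytic sets are universally measurable and stable under countable unions and intersections. A set which is both analytic and coanalytic is Borel. Hence the members of a countable partition of $X$ into coanalytic sets are Borel. A function between Polish spaces with analytic graph is Borel.

**(D2)** If $C_1,C_2,\dots$ are coanalytic, there are pairwise disjoint coanalytic sets $C_k'\subset C_k$ with $\bigcup C'_k=\bigcup C_k$.

**(D3)** A countable family of Borel functions which separates the points of a Polish space generates its Borel $\sigma$-algebra.

**(D4)** For every Borel set $A\subset\mathbb R$, there are a closed set $F\subset\mathbb N^{\mathbb N}$ and a continuous bijection $\pi:F\to\mathbb R$ such that $\pi^{-1}(A)$ is open in $F$.

**(D5)** The set of ill-founded trees is not Borel.

The functions $y\mapsto\nu(d-y)$, $d\in D$, separate the points of $Y$. Indeed, if $y\nleqslant y'$, then $\nu(d-y')>\nu(d-y)$ for $d$ close to $y$. By (D3), for any $\sigma$-algebra on $X$,
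$$f\text{ is measurable if and only if }\nu(d-f(\cdot))\text{ is measurable for all }d\in D.\tag{2}$$
If $f$ is lsc, these real functions are upper semi-continuous. So lsc functions are Borel.

## 2 Order lower semi-continuous functions

We first show that an o-lsc function can be approached from below by Borel functions, in a weak sense. We then decide when the approximation converges.

**Proposition 3.** *If $f:X\to Y$ is o-lsc, then $\{x:\nu(d-f(x))<\delta\}$ is coanalytic for all $d\in Y$ and $\delta>0$. In particular, $f$ is universally measurable.*

PROOF. Let $G$ be the closure of the graph of $f$. By [5, Lemma 11], $f(x)$ is the least element of the section $G_x$. Since $\nu$ is non-decreasing, $\{x:\nu(d-f(x))\geqslant\delta\}$ is the projection of the closed set $\{(x,y)\in G:\nu(d-y)\geqslant\delta\}$. It is therefore analytic. The last assertion follows from (D1) and (2). □

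**Lemma 4.** *Let $f:X\to Y$ be o-lsc. There are Borel functions $g_n:X\to Y$ such that, for every $x\in X$,*

*(i) the sequence $(g_n(x))$ is non-decreasing, norm bounded, and bounded above by $f(x)$;*

*(ii) there is a sequence $x_n\to x$ with $\|f(x_n)-g_n(x)\|\to0$.*

PROOF. We look for Borel functions $c_n:X\to D$, $n\geqslant1$, such that each sequence $(c_n(x))$ is norm bounded and

(a) there is $x'\in X$ with $\rho(x,x')<2^{-n}$ and $\|f(x')-c_n(x)\|<2^{-n}$;

(b) $\nu(c_n(x)-f(x))<2^{-n}$;

(c) $\nu(c_{n-1}(x)-c_n(x))<2^{-(n-1)}$ if $n\geqslant2$.

Fix an integer $R\geqslant1$ and let $D_R=\{d\in D:\|d\|<R\}$. We define coanalytic sets $A^R_\sigma$, indexed by the finite sequences $\sigma$ in $D_R$, starting with $A^R_\varnothing=X$.

Suppose that $A^R_\sigma$ is defined for $\sigma=(d_1,\dots,d_{n-1})$. For $d\in D_R$, consider the set of $x\in A_\sigma^R$ for which (a), (b) and (c) hold with $d$ in place of $c_n(x)$ and $d_{n-1}$ in place of $c_{n-1}(x)$. Condition (a) defines a union of open balls, (b) defines a coanalytic set by Proposition 3, and (c) does not depend on $x$. So this set is coanalytic. Applying (D2) to these sets as $d$ runs over $D_R$, we get pairwise disjoint coanalytic sets $A^R_{\sigma^\frown d}$ with the same union.

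The set
$$C_R:=\bigcap_{n\geqslant1}\ \bigcup_{|\sigma|=n}A^R_\sigma$$
is coanalytic. We claim that it contains every $x$ with $\|f(x)\|<R$. Let such an $x$ belong to $A^R_\sigma$, where $|\sigma|=n-1$. Every $d\in D$ close enough to $f(x)$ lies in $D_R$, satisfies (a) with $x'=x$, and satisfies (b). If $n\geqslant2$, it also satisfies (c), because $\nu(d_{n-1}-f(x))<2^{-(n-1)}$ by the preceding step. Hence $x$ belongs to some $A^R_{\sigma^\frown d}$, and the claim follows by induction.

Thus the sets $C_R$ cover $X$. By (D2), there is a partition of $X$ into coanalytic sets $B_R\subset C_R$. For each $n$, the sets $B_R\cap A^R_\sigma$, with $R\geqslant1$ and $|\sigma|=n$, form a countable partition of $X$. They are Borel by (D1), and these partitions refine one another. On $B_R\cap A^R_\sigma$, let $c_n$ be the last term of $\sigma$. The functions $c_n$ are as required.

For each $n$ and each pair $d,d'\in D$ with $\nu(d-d')<2^{-n}$, fix $z_n(d,d')\geqslant d-d'$ of norm less than $2^{-n}$. Define the Borel functions
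$$g_n:=c_n-\sum_{m\geqslant n}z_m(c_m,c_{m+1}).$$
Then $g_n\leqslant g_{n+1}$ and $\|g_n(x)-c_n(x)\|\leqslant2^{1-n}$. So $(g_n(x))$ is norm bounded, and (ii) follows from (a). Finally, (b) gives
$$\nu(g_n(x)-f(x))\leqslant\lim_{m\to\infty}\nu(g_m(x)-f(x))=0,$$
that is, $g_n(x)\leqslant f(x)$. □

**Definition 5 (Monotone Cauchy Property).** We say that $(Y,K)$ has the *monotone Cauchy property* (MCP) if every non-decreasing sequence which is both norm bounded and bounded above is a Cauchy sequence for $\|\cdot\|_K$.

Here are the main examples. The facts behind them are classical.

- **A normal cone has MCP if and only if it is regular.**

Indeed, the two norms are then equivalent and order intervals are norm bounded.

- **If $Y$ does not contain $c_0$, every normal cone has MCP.**

Let $(y_n)$ be non-decreasing and bounded above by $b$. The finite subsums of $\sum(y_{n+1}-y_n)$ lie in $[0,b-y_1]$, so they are norm bounded. The series is weakly unconditionally Cauchy. It converges by the Bessaga-Pełczyński theorem [1].

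- **If $Y$ is reflexive, every cone has MCP.**

Let $(y_n)$ be non-decreasing and norm bounded, with a weak cluster point $y$. Then $y_n\leqslant y$ for all $n$. Given $\varepsilon>0$, Mazur's theorem gives a convex combination $w$ of the $y_n$ with $\|y-w\|<\varepsilon$. For large $n$ we have $0\leqslant y-y_n\leqslant y-w$, hence $\|y-y_n\|_K<\varepsilon$.

**Theorem 6.** *Let $Y$ be a separable Banach space ordered by a cone $K$. The following are equivalent:*

*(i) $(Y,K)$ has MCP;*

*(ii) every o-lsc function from a Polish space to $Y$ is Borel;*

*(iii) every order-bounded o-lsc function from $\mathbb R$ to $Y$ is Borel.*

PROOF. (i) ⇒ (ii). Let $f$ be o-lsc, let $(g_n)$ be given by Lemma 4, and fix $x$, with the corresponding sequence $(x_n)$. By MCP, $(g_n(x))$ is Cauchy for $\|\cdot\|_K$, and so is $(f(x_n))$. By Lemma 1(i), some subsequence satisfies $f(x_{n_k})+\mathrm o(1)\searrow$. Since $f$ is o-lsc, $\nu(f(x)-f(x_{n_k}))\to0$, and hence $\nu(f(x)-g_{n_k}(x))\to0$. As $(g_n(x))$ is non-decreasing and bounded above by $f(x)$, this gives $\|f(x)-g_n(x)\|_K\to0$. Therefore $\nu(d-f)=\lim\nu(d-g_n)$ is Borel for every $d\in D$, and (2) applies.

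(ii) ⇒ (iii) is trivial.

(iii) ⇒ (i). Suppose that MCP fails. After extracting a subsequence and translating, we have a norm bounded sequence $(u_m)$, a vector $b$ and $\delta>0$ such that
$$0=u_0\leqslant u_1\leqslant\dots\leqslant b,\qquad \nu(u_{m+1}-u_m)\geqslant\delta\quad\text{for all }m.$$
Put $v_m=u_m+(1-2^{-m})b$. This sequence is non-decreasing, norm bounded and contained in $[0,2b]$. Define weights by $\lambda_\varnothing=1$ and $\lambda_{s^\frown m}=2^{-m-3}\lambda_s$, and let
$$j(\alpha):=\sum_{i\geqslant0}\lambda_{\alpha|i}\,v_{\alpha(i)}\qquad(\alpha\in\mathbb N^{\mathbb N}).$$
Since $\lambda_{\alpha|i}\leqslant8^{-i}$, the series converges uniformly and $j$ is continuous. The sum of the terms of index at least $i$ lies in $[0,4\lambda_{\alpha|i}\,b]$. In particular, $0\leqslant j\leqslant4b$.

Let $\alpha\in N_{s^\frown m}$ and $\beta\in N_{s^\frown m'}$ with $m<m'$. Then
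$$j(\beta)-j(\alpha)\geqslant\lambda_s(v_{m+1}-v_m)-4\lambda_{s^\frown m}\,b=\lambda_s(u_{m+1}-u_m).$$
Thus $j$ is non-decreasing for the lexicographic order, and for such $\alpha$ and $\beta$,
$$\nu(j(\beta)-j(\alpha))\geqslant\lambda_s\delta.\tag{3}$$

Define $f:\mathbb R\to[0,5b]$ by
$$f(x):=\begin{cases}j(\alpha_T)&\text{if $x$ is an ill-founded tree }T,\\ 5b&\text{otherwise.}\end{cases}$$
As $b\in K\setminus\{0\}$, the set $\{f\neq5b\}$ is the set of ill-founded trees. By (D5), $f$ is not Borel.

It remains to check that $f$ is o-lsc. Let $x_n\to x$ with $f(x_n)+\mathrm o(1)\searrow$. If $f(x_n)=5b$ infinitely often, then $f(x)\leqslant f(x_n)$ along a subsequence and we are done. Otherwise we may assume that each $x_n$ is an ill-founded tree $T_n$, so that $x$ is a tree $T$. Write $\alpha_n=\alpha_{T_n}$.

We claim that $(\alpha_n(i))_n$ is bounded for every $i$. If not, take the least $i$ for which it is unbounded. Along a subsequence, $\alpha_n|i$ equals a fixed $s$ and $\alpha_n(i)$ is strictly increasing. By (3), $\nu(f(x_m)-f(x_n))\geqslant\lambda_s\delta$ for all $m>n$ in this subsequence. This contradicts Lemma 1(ii).

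So a subsequence of $(\alpha_n)$ converges to some $\beta$. For each $i$, we have $\beta|i\in T_n$ for all large $n$ in this subsequence, hence $\beta\in[T]$. Therefore $T$ is ill-founded and
$$f(x)=j(\alpha_T)\leqslant j(\beta)=\lim f(x_n),$$
the limit being taken along the subsequence. Thus $f$ is o-lsc, and (iii) fails. □

A Banach lattice is normal, and its cone is regular exactly when its norm is order continuous [9, Theorem 2.4.2]. We obtain:

**Corollary 7.** *If $K$ is normal, then all o-lsc functions from Polish spaces to $Y$ are Borel if and only if $K$ is regular. For a separable Banach lattice, this happens if and only if the norm is order continuous.*

**Corollary 8.** *A separable Banach space $Y$ is reflexive if and only if, for every cone of $Y$, every o-lsc function from $\mathbb R$ to $Y$ is Borel.*

PROOF. We have seen that every cone of a reflexive space has MCP. If $Y$ is not reflexive, it contains a bounded basic sequence $(z_m)_{m\geqslant0}$ on which some continuous linear functional is constantly $1$ [10, 11]. On its closed span $Z$, the functionals
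$$\xi_0\Big(\sum a_mz_m\Big)=a_0,\qquad \xi_n\Big(\sum a_mz_m\Big)=a_0+\sum_{m\geqslant n}a_m\quad(n\geqslant1)$$
are uniformly bounded and separate points. Hence $K=\{y\in Z:\xi_n(y)\geqslant0\text{ for all }n\}$ is a cone, and $z_1\leqslant z_2\leqslant\dots\leqslant z_0$.

If $m\geqslant1$ and $w\geqslant z_{m+1}-z_m$, then $w\in Z$ and $\xi_{m+1}(w)\geqslant1$. So $\nu(z_{m+1}-z_m)\geqslant1/\sup_n\|\xi_n\|$, and MCP fails. Theorem 6 concludes the proof. □

**Remark 9.** The separability of $Y$ cannot be dropped. Let $Y=\ell^2(\mathbb R\cup\{*\})$ with its natural order, and let $f(x)=e_x+h(x)e_*$, where $h:\mathbb R\to[0,1]$ is not Lebesgue measurable. The sublevel sets of $f$ are finite. So $f$ is q-lsc and o-lsc, but it is not measurable, although the cone is regular.

## 3 Quasi lower semi-continuous functions

For q-lsc functions, measurability already requires a condition on the cone.

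**Proposition 10.** *All q-lsc functions from $\mathbb R$ to $Y$ are Lebesgue measurable if and only if $(Y,K)$ has MBP. If $(Y,K)$ has MBP and MCP, every q-lsc function from a Polish space to $Y$ is Borel.*

PROOF. Under MBP, q-lsc functions are o-lsc, so Proposition 3 and Theorem 6 apply. Without MBP, Lemma 2 gives $v\notin K-K$. Let $h:\mathbb R\to\mathbb R$ be injective and not measurable, and put $f=hv$. If $f(x)\leqslant b$ and $f(x')\leqslant b$, then $(h(x)-h(x'))v\in K-K$, so $x=x'$. Thus every sublevel set has at most one point, and $f$ is q-lsc. □

We now ask whether the Borel class can be bounded, as it is in the scalar case. We denote by $\boldsymbol\Sigma^0_\gamma$ the additive Borel classes.

**Theorem 11.** *Let $Y$ be a separable Banach space ordered by a cone $K$. The following are equivalent:*

*(i) $\operatorname{int}K\neq\varnothing$;*

*(ii) there is a countable ordinal $\gamma$ such that $f^{-1}(U)\in\boldsymbol\Sigma^0_\gamma$ for every q-lsc function $f$ from a Polish space to $Y$ and every open set $U\subset Y$.*

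*If $K$ is normal and (i) holds, one can take $\gamma=3$. If $K$ is generating and (i) fails, every Borel subset of $\mathbb R$ is of the form $f^{-1}(U)$, with $f:\mathbb R\to K$ q-lsc and $U\subset Y$ open.*

PROOF. Assume (i). Every $y\in Y$ is then a limit of elements of $D$ which are above $y$, and also of elements of $D$ which are below $y$. Hence, for $f$ q-lsc and $a\in Y$,
$$\{a\leqslant f\}=\bigcap_{b\in D,\ a\nleqslant b}\{f\nleqslant b\}.$$
So the inverse image of an order interval is a $G_\delta$ set.

The intervals with endpoints in $D$ separate the points of $Y$. By (D3), they generate its Borel $\sigma$-algebra. Each member of a countable base of $Y$ is thus obtained from them at some countable stage of the operations of complementation and countable union. These stages do not depend on $f$, which gives (ii). If $K$ is normal, every open set is a countable union of such intervals, so its inverse image is in $\boldsymbol\Sigma^0_3$.

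Now let $\operatorname{int}K=\varnothing$. If $K$ is not generating, (ii) fails by Proposition 10. Suppose that $K$ is generating. Since no class $\boldsymbol\Sigma^0_\gamma$ contains all Borel subsets of $\mathbb R$, it suffices to prove the last assertion of the theorem.

Write $D=\{d_i\}$, choose $k_i\in K$ with $\pm d_i\leqslant k_i$, and let $u=\sum2^{-i}k_i/(1+\|k_i\|)$. Separating $K$ from points outside $K$ which tend to $u$, we get positive functionals $\xi_m$ of norm one with $\xi_m(u)\to0$. Then $\xi_m(d_i)\to0$ for each $i$, so $\xi_m\to0$ weak\*. By (1), there is a bounded sequence $(y_m)\subset K$ with $\xi_m(y_m)\geqslant1$. Passing to a subsequence, we may assume that $\xi_m(y_n)\leqslant1/2$ for $n<m$, so that $\|y_m-y_n\|\geqslant1/2$.

For a small $\lambda>0$, put
$$j(\alpha):=\sum_{i\geqslant0}\lambda^iy_{\alpha(i)}\in K.$$
If $\lambda$ is small enough, $\|j(\alpha)-j(\beta)\|\geqslant\lambda^i/4$ whenever $\alpha$ and $\beta$ first differ at $i$. So $j$ is a homeomorphism of $\mathbb N^{\mathbb N}$ onto its image. If $j(\alpha)\leqslant b$, then $\lambda^i\leqslant\xi_{\alpha(i)}(b)$, which leaves finitely many possible values for each $\alpha(i)$. Thus $\{j\leqslant b\}$ is compact.

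Given a Borel set $A\subset\mathbb R$, take $F$ and $\pi$ as in (D4) and let $f=j\circ\pi^{-1}$. Then $\{f\leqslant b\}=\pi(F\cap\{j\leqslant b\})$ is compact, so $f$ is q-lsc. The set $j(\pi^{-1}(A))$ is relatively open in $j(F)$. Hence $A=f^{-1}(U)$ for some open $U$. □

In particular, for $Y=\ell^2$ with its natural order, all q-lsc functions are Borel but there is no bound on their class.

The value $\gamma=3$ cannot be lowered in general. Let $Y$ be the space $c$ of convergent sequences with its natural order, and let $(r_n)$ enumerate the rationals. Put $f(r_n)=\mathbf1-e_n$, and $f=\mathbf 1$ elsewhere. Each sublevel set is $\mathbb R$ or has at most one point, so $f$ is q-lsc. The inverse image of the open ball of center $\mathbf1$ and radius $1/2$ is the set of irrationals, which is not in $\boldsymbol\Sigma^0_2$.

Lemma 4 also gives a Borel substitute for Baire's approximation theorem. Let $Y_\downarrow\subset Y^{\mathbb N}$ denote the set of non-increasing sequences with infimum $0$.

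**Proposition 12.** *Let $(Y,K)$ have MBP and let $f:X\to Y$ be q-lsc. There is a non-decreasing sequence of Borel functions $g_n$ such that $f(x)=\sup_ng_n(x)$ for all $x$. If $Y_\downarrow$ is analytic, then $f$ is Borel.*

PROOF. Take $(g_n)$ from Lemma 4, and suppose that $g_n(x)\leqslant b$ for all $n$. Then $f(x_n)\leqslant b+w_n$ with $w_n\to0$. By MBP, along a subsequence we have $w_n\leqslant\overline w_n$, where $(\overline w_n)$ is a non-increasing null sequence. Thus $f(x_n)\leqslant b+\overline w_m$ for $n\geqslant m$. Since $f$ is q-lsc, $f(x)\leqslant b+\overline w_m$ for every $m$, and so $f(x)\leqslant b$. This proves the first assertion.

It follows that the graph of $f$ is $\{(x,y):(y-g_n(x))_n\in Y_\downarrow\}$. This set is analytic if $Y_\downarrow$ is, and (D1) applies. □

## 4 A quasi lower semi-continuous function which is not Borel

By Theorem 11, the failure of MCP is not enough to produce a non-Borel q-lsc function: consider $\mathcal C[0,1]$. We need a cone built for the purpose. Spaces defined by iterated limits along a tree are familiar from the study of Fatou-type properties of Banach lattices. We use such a space, with the scalars replaced by measures on the set of all trees.

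**Lemma 13.** *There are a Banach space $Z$ isomorphic to $c_0$, a normal cone $P\subset Z$, and functions $f,h:\mathrm{Tr}\to P$ such that*

*(i) the set $\{(T,z):z\in f(T)+P\}$ is closed;*

*(ii) $h$ is continuous, and $h(T)-f(T)\in P$ for all $T$;*

*(iii) $f$ is not Borel.*

PROOF. Let $\overline{\mathbb N}=\mathbb N\cup\{\infty\}$, so that $c=\mathcal C(\overline{\mathbb N})$. Let $\mathcal A$ be the countable algebra of clopen subsets of $\mathrm{Tr}$. Let $Z$ be the $c_0$-sum of copies of $c$ indexed by $S\times\mathcal A$. It is isomorphic to $c_0$. Fix a summable family of weights $w(s,C)>0$.

*The cone.* Let $P$ be the set of elements $z\in Z$ of the form
$$z(s,C)(m)=w(s,C)\,\mu_{s,m}(C)\qquad(s\in S,\ C\in\mathcal A,\ m\in\overline{\mathbb N}),$$
where the $\mu_{s,m}$ are finite positive measures on $\mathrm{Tr}$ such that
$$\mu_{s^\frown m,0}=\mu_{s,m}\quad\text{and}\quad\mu_{s^\frown m,\infty}=\mu_{s,m+1}\qquad(m\in\mathbb N),\tag{4}$$
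$$\mu_{s,0}\text{ and }\mu_{s,\infty}\text{ coincide on the clopen set }\{T:s\notin T\}.\tag{5}$$
A non-negative finitely additive function on $\mathcal A$ extends uniquely to a measure. So $P$ is the intersection of the positive cone of $Z$ with a closed subspace. In particular, it is a normal cone.

Since $z(s,C)\in c$, we have $\mu_{s,m}(C)\to\mu_{s,\infty}(C)$. Letting $C$ shrink to a point $T$, we get
$$\mu_{s,\infty}(\{T\})\geqslant\limsup_{m\to\infty}\mu_{s,m}(\{T\}).\tag{6}$$

*The functions.* For $s\in S$ and $m\in\overline{\mathbb N}$, let $L(s,m)$ be the set of $\alpha\in\mathbb N^{\mathbb N}$ which are lexicographically smaller than all elements of $N_s$, or which belong to $N_{s^\frown k}$ for some $k<m$. Then $L(\varnothing,0)=\varnothing$ and, for $m\in\mathbb N$,
$$L(s^\frown m,0)=L(s,m),\qquad L(s^\frown m,\infty)=L(s,m+1).$$
Moreover, $L(s,\infty)=L(s,0)\cup N_s$ is the increasing union of the sets $L(s,m)$, $m\in\mathbb N$.

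Put $\theta_T(s,m)=1$ if $[T]\cap L(s,m)=\varnothing$, and $\theta_T(s,m)=0$ otherwise. Let $f(T)$ be given by the measures $\theta_T(s,m)\delta_T$, where $\delta_T$ is the Dirac mass at $T$. The identities above give (4), and show that $\theta_T(s,m)=\theta_T(s,\infty)$ for large $m$. If $s\notin T$, then $[T]\cap N_s=\varnothing$, so $\theta_T(s,0)=\theta_T(s,\infty)$. If $s\in T$, then $\delta_T$ gives no mass to the set in (5). Thus (5) holds in both cases, and $f(T)\in P$.

Let $h(T)$ be given by $\mu_{s,m}=\delta_T$ for all $s$ and $m$. Then (ii) holds. The coordinate $f(T)(\varnothing,\mathrm{Tr})(\infty)$ vanishes exactly when $T$ is ill-founded, so (iii) follows from (D5).

*The epigraph.* We claim that
$$z\in f(T)+P\iff z\in P\ \text{ and }\ \mu_{\varnothing,0}(\{T\})\geqslant1,\tag{7}$$
where the $\mu_{s,m}$ are the measures of $z$. The direct implication holds because $\theta_T(\varnothing,0)=1$. For the converse, write $g(s,m)=\mu_{s,m}(\{T\})$. The conditions (4) and (5) are linear, so it suffices to show that $g(s,m)\geqslant1$ whenever $\theta_T(s,m)=1$.

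We first prove that
$$[T]\cap N_s=\varnothing\ \Longrightarrow\ g(s,\infty)\geqslant g(s,0).\tag{8}$$
Call $s$ *bad* if $g(s,\infty)<g(s,0)$. By (5), a bad $s$ belongs to $T$. If no $s^\frown m$ is bad, then $g(s,m+1)\geqslant g(s,m)$ for all $m\in\mathbb N$ by (4), and $s$ is not bad by (6). So every bad sequence has a bad immediate successor. Iterating, we get a branch of $T$ through it. This proves (8).

Now let $\theta_T(s,m)=1$. We argue by induction on the length of $s$ and then on $m$.

- If $m=0$ and $s=\varnothing$, then $g(s,m)\geqslant1$ by assumption.
- If $m=0$ and $s=t^\frown k$, then $\theta_T(t,k)=1$ and $g(s,0)=g(t,k)\geqslant1$.
- If $m=k+1$, then $\theta_T(s,k)=1$ and $[T]\cap N_{s^\frown k}=\varnothing$. By (4) and (8), $g(s,k+1)\geqslant g(s,k)\geqslant1$.
- If $m=\infty$, then $\theta_T(s,0)=1$ and $[T]\cap N_s=\varnothing$. By (8), $g(s,\infty)\geqslant g(s,0)\geqslant1$.

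This proves (7). Finally, the right-hand side of (7) is a closed condition on $(T,z)$, because it says that $z\in P$ and that $\mu_{\varnothing,0}(C)\geqslant1$ for every $C\in\mathcal A$ containing $T$. Hence (i) holds. □

To obtain MBP, we enlarge $P$ using the compact order intervals of $c_0$. Their compactness keeps the sublevel sets closed.

**Theorem 14.** *For a separable Banach space $Y$, the following are equivalent:*

*(i) $Y$ contains no subspace isomorphic to $c_0$;*

*(ii) for every normal cone of $Y$, every o-lsc function from a Polish space to $Y$ is Borel;*

*(iii) for every normal cone of $Y$ with MBP, every order-bounded q-lsc function from $\mathbb R$ to $Y$ is Borel.*

PROOF. If (i) holds, normal cones have MCP, and Theorem 6 gives (ii). The implication (ii) ⇒ (iii) follows from [5, Proposition 7]. It remains to contradict (iii) when $Y$ contains $c_0$.

We first treat $Y_0=c_0\oplus c_0$. Through an isomorphism, we regard $P$, $f$ and $h$ of Lemma 13 as lying in $c_0$. Let $c_0^+$ be the natural cone. For $t\in c_0^+$, the set
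$$Q(t):=\{w\in c_0:|w_n|\leqslant t_n\text{ for all }n\}$$
is compact. Define
$$K_0:=\{(k+w,t):k\in P,\ t\in c_0^+,\ w\in Q(t)\}.$$
This set is stable under sums and non-negative multiples, and it has the following properties.

- *It is closed.* If $t^i\to t$ and $w^i\in Q(t^i)$, then $\operatorname{dist}(w^i,Q(t))\to0$. So a subsequence of $(w^i)$ converges to an element of $Q(t)$, and we use that $P$ is closed.
- *It is generating.* Indeed, $(z,t)=(z,|z|+|t|+t)-(0,|z|+|t|)$.
- *It is normal, hence pointed.* Let $0\leqslant(z,t)\leqslant(z',t')$. Write $z=k+w$ and $z'-z=k'+w'$, with $k,k'\in P$, $w\in Q(t)$ and $w'\in Q(t'-t)$. Then $\|t\|$, $\|w\|$ and $\|w+w'\|$ are at most $\|t'\|$, so $\|k+k'\|\leqslant\|z'\|+\|t'\|$. The normality of $P$ bounds $\|k\|$, and hence $\|z\|$, by a constant multiple of $\|z'\|+\|t'\|$.

Put $F(T)=(f(T),0)$. If $t\notin c_0^+$, the set $\{F\leqslant(z,t)\}$ is empty. Otherwise it is the projection onto $\mathrm{Tr}$ of
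$$\{(T,w)\in\mathrm{Tr}\times Q(t):z-w\in f(T)+P\},$$
which is compact by Lemma 13(i). So $F$ is q-lsc on $\mathrm{Tr}$.

Since $h(\mathrm{Tr})$ is compact in $c_0$, it is contained in $Q(\tau)$ for some $\tau\in c_0^+$. Writing $-f(T)=(h(T)-f(T))-h(T)$, we see that $0\leqslant F(T)\leqslant(0,\tau)$. Extend $F$ to $\mathbb R$ by the value $(0,\tau)$. Each sublevel set is then $\mathbb R$ or a closed subset of $\mathrm{Tr}$. Thus $F$ is order-bounded and q-lsc, and it is not Borel by Lemma 13(iii).

Now let $Y$ be any separable space containing $c_0$. By Sobczyk's theorem [1], $Y$ is isomorphic to $Y_0\oplus Y_1$ for some Banach space $Y_1$. If $Y_1=\{0\}$, we are done. Otherwise choose $\varphi\in Y_1^*$ of norm one and let $K_1=\{y\in Y_1:\varphi(y)\geqslant\|y\|/2\}$. This cone is normal and has non-empty interior. So $K_0\times K_1$ is normal and generating, and it has MBP by Lemma 2. The function $(F,0)$ contradicts (iii). □

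**Remark 15.** By Proposition 12, the set of sequences decreasing to $0$ for the cone $K_0$ is not analytic. Theorem 6 describes all the cones for which o-lsc functions are Borel, but we have no such intrinsic description for q-lsc functions. In particular, we do not know whether a q-lsc function with values in a separable Banach lattice must be Borel. A counterexample would give a separable Banach lattice for which $Y_\downarrow$ is not analytic, a question of the kind considered in [3].

**Summary.** *Let $Y$ be a separable Banach space, and consider functions from Polish spaces to $Y$.*

| Property | Necessary and sufficient condition |
|---|---|
| All o-lsc functions are universally measurable | always true |
| All o-lsc functions are Borel | MCP (regularity, if $K$ is normal) |
| All o-lsc functions are Borel, for every cone | $Y$ is reflexive |
| All q-lsc functions are universally measurable | MBP |
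| All q-lsc functions are Borel of bounded class | $\operatorname{int}K\neq\varnothing$ |
| All q-lsc functions are Borel, for every normal cone with MBP | $Y$ does not contain $c_0$ |

## References

[1] F. Albiac and N. J. Kalton, *Topics in Banach Space Theory*, Graduate Texts in Mathematics **233**, Springer, 2006.

[2] C. D. Aliprantis and R. Tourky, *Cones and Duality*, Graduate Studies in Mathematics **84**, American Mathematical Society, 2007.

[3] A. Avilés, C. Rosendal, M. A. Taylor and P. Tradacete, *Coordinate systems in Banach spaces and lattices*, preprint, 2024.

[4] J. Borwein, J.-P. Penot and M. Théra, *Conjugate convex operators*, J. Math. Anal. Appl. **102**, 1984, 399–414.

[5] C. Finet, L. Quarta and C. Troestler, *Vector-valued variational principles*, Preprint #4, Institut de Mathématique et d'Informatique, Université de Mons-Hainaut, 2001.

[6] J. Glück, *Increasing sequences in ordered Banach spaces – new theorems and open problems*, arXiv:2409.19768.

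[7] R. Kaufman, *Topics on analytic sets*, Fund. Math. **139**, 1991, 215–229.

[8] A. S. Kechris, *Classical Descriptive Set Theory*, Graduate Texts in Mathematics **156**, Springer, 1995.

[9] P. Meyer-Nieberg, *Banach Lattices*, Springer, 1991.

[10] A. Pełczyński, *A note on the paper of I. Singer "Basic sequences and reflexivity of Banach spaces"*, Studia Math. **21**, 1962, 371–374.

[11] I. Singer, *Basic sequences and reflexivity of Banach spaces*, Studia Math. **21**, 1962, 351–369.

[12] M. Théra, *Études des fonctions convexes vectorielles semi-continues*, Thèse de 3e cycle, Université de Pau, 1978.
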